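\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qi}{q_{\mathrm{in}}}
\newcommand{\qo}{q_{\mathrm{out}}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1: #2.}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Huber's Estimator as an Extremal Convex Mean Estimator and a
Quadratic Threshold for Sub-Gaussian Estimating Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
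\maketitle

\begin{abstract}
We ask whether a heavy-tailed mean in $\R^d$ can be estimated at the
sub-Gaussian rate by minimising a loss over the observations or their block
means. Let the covariance be at most the identity and write
$\eps=\log(1/\delta)/n$, so that the optimal deviation term is $\sqrt\eps$.
We first show that every convex block $M$-estimator with a loss of polynomial
growth has deviation term at least of order $d^{1/4}\sqrt\eps/\log d$, whatever
its block size. For unblocked data the optimal order among all systems of $d$
estimating equations is exactly $d^{1/4}\sqrt{\eps/\log d}$, and Huber's
estimator attains it. We then allow auxiliary parameters, nonconvex losses and
saddle points. No system of $o(d^2/\log^2d)$ estimating equations in the block
means is sub-Gaussian, provided that its guarantee covers all roots and survives
an arbitrarily small relative error in the summation. For fixed convex losses
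this holds for exact minimisers. Finally, we give an explicit system of
$d(d+3)/2$ equations all of whose roots are sub-Gaussian. The number of equations
needed is therefore $d^2$, up to logarithmic factors.
\end{abstract}

\section{Introduction}

Mean estimation under heavy tails has become a basic test problem of learning
theory. Given $n$ independent observations in $\R^d$ with mean $\mu$ and
covariance at most $I$, an estimator is called \emph{sub-Gaussian} if, for an
absolute constant $C$ and with probability at least $1-\delta$,
\begin{equation}\label{eq:sg}
 \|\hat t-\mu\|\le C\bigl(\sqrt{d/n}+\sqrt\eps\bigr),
 \qquad \eps:=\log(1/\delta)/n .
\end{equation}
Lugosi and Mendelson \cite{LM} proved that such estimators exist. Efficient
algorithms followed, based on semidefinite programming or spectral methods
\cite{Hopkins,CFB,DL,LLVZ}.

On the real line much simpler procedures suffice. The median-of-means (MoM)
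estimator minimises the absolute loss over block means, and Catoni's estimator
\cite{Catoni} minimises a smooth convex loss over the observations. Both satisfy
\eqref{eq:sg}. The guarantees for their multivariate analogues are weaker. The
standard bound for geometric MoM has deviation term $\sqrt{d\eps}$
\cite{Minsker,HS}. Sharper analyses of geometric MoM \cite{MS}, of norm
thresholding \cite{CG} and of multivariate $M$-estimators \cite{Mathieu} either
use further assumptions or leave additional terms. With second moments alone,
clipping is known to give a deviation term of about $d^{1/4}\sqrt\eps$
\cite{Das}, and discarding distant points is optimal when
$d\gg\log^2(1/\delta)$ \cite{LV}.

To our knowledge it has remained open whether a better loss, a better block
size, or a few jointly estimated nuisance parameters would give \eqref{eq:sg}.
The closest negative results concern adversarial contamination. He and Simpson
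\cite{HeS} showed that the contamination sensitivity of locally linear
estimators must grow with the dimension, and the geometric median can have bias
of order $\sqrt d$ \cite{LRV}. These results do not settle the question. Here
the outliers must be produced by a law of bounded covariance, and the loss may be
tuned to the confidence level. Moreover, local linearity does not distinguish
few equations from many, and we will see that the answer depends on their number.

Concretely, given block means $Z_1,\dots,Z_k$, we study
\[
 \hat t\in\argmin_{t\in\R^d}\sum_{b=1}^k\rho(Z_b-t)
 \qquad\text{and, more generally,}\qquad
 \sum_{b=1}^k\psi(Z_b,\hat\theta)=0\in\R^D .
\]
Our first contribution locates the limit of the convex class. For every block
size, a convex loss $\rho$ has deviation term at least
$c\,d^{1/4}\sqrt\eps/\log d$. No symmetry or smoothness of $\rho$ is assumed.
For unblocked data we determine the optimal order among all systems of $d$
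equations. It is $d^{1/4}\sqrt{\eps/\log d}$, and it is attained by Huber's loss.

The second contribution concerns larger systems. These include estimators with
a jointly estimated scale or a diagonal or low-rank scatter matrix, stationary
points of nonconvex losses, and multi-stage procedures. We show that every such
system fails \eqref{eq:sg} unless $D\ge c\,d^2/\log^2d$. Finally, we show that
$d(d+3)/2$ explicit equations, for a location and a matrix, are enough.

Our lower bounds use the fact that the laws sharing a given root contain a flat
of codimension at most $D$. This observation underlies lower bounds on the
dimension of convex surrogate losses \cite{RA,FFW}. We combine it with the idea
of hiding a moment-matched perturbation in a random direction, which comes from
statistical query lower bounds \cite{DKS}. Those bounds match bounded queries up
to a tolerance, whereas we must match arbitrary unbounded scores exactly.

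\section{Model and block $M$-estimators}

This section fixes the setting and reduces lower bounds to the construction of
certain laws of block means. Throughout, $c,C>0$ denote absolute constants and
$\|\cdot\|$ is the Euclidean norm.

\subsection{Data, block structure, and confidence level}

Let $\mathcal P$ be the set of laws on $\R^d$ with covariance $\preceq I$. We
observe i.i.d.\ $X_1,\dots,X_n\sim P\in\mathcal P$ with mean $\mu(P)$. The
sample is cut into $k=n/m$ blocks of size $m$, where $m=1$ is allowed. The block
means $Z_1,\dots,Z_k$ have law $P^{(m)}$ and empirical law $\hat Q$. We write
\[
 \delta=e^{-\eps n}=e^{-\kappa k},\qquad \kappa:=m\eps .
\]
The upper bounds are nonasymptotic. In the lower bounds $d,\eps,m$ are fixed and
$n$ is a large multiple of $m$. Then \eqref{eq:sg} requires an error of order
$\sqrt\eps$.

\subsection{Convex losses and estimating equations}

A \emph{system of $D$ equations} consists of a parameter set $\Theta$, a readout
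$t:\Theta\to\R^d$, and sets $\psi(z,\theta)\subset\R^D$, which are singletons in
smooth examples. A parameter $\theta$ is a \emph{root} of a finitely supported
law $Q$ if $\E_Q\varphi=0$ for some selection $\varphi(z)\in\psi(z,\theta)$. We
require only that every such $Q$ has a root. An \emph{$\eta$-root} of the data is
a root of some law $Q$ with
\[
 (1-\eta)\hat Q\le Q\le(1+\eta)\hat Q .
\]
The system has \emph{radius $B$ with tolerance $\eta$} if, for every
$P\in\mathcal P$, with probability at least $1-\delta$ all $\eta$-roots satisfy
$\|t(\theta)-\mu(P)\|\le B$.

A system is \emph{convex} if $\Theta=\R^D$, the readout is continuous, and
$\psi=\partial_\theta\ell$, where each $\ell(z,\cdot)$ is finite, convex and
coercive. Its roots are the minimisers of the risk. A \emph{convex block
$M$-estimator} is the case $D=d$, $t(\theta)=\theta$,
$\ell(z,\theta)=\rho(z-\theta)$.

\begin{definition}\label{def:att}
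Given $d,\eps,m$, a radius $B$ is \emph{attainable with $D$ equations} if either
\begin{itemize}
\item[(a)] for some $\eta>0$ and infinitely many $n$, there is a system of $D$
equations, possibly depending on $n$, with radius $B$ and tolerance $\eta$; or
\item[(b)] one convex system of $D$ equations has radius $B$ with tolerance $0$
for all large $n$.
\end{itemize}
\end{definition}

In both cases the system may depend arbitrarily on $d,\eps,m$. The tolerance in
(a) can be arbitrarily small, and it models rounding errors in the summation.
Some such condition is needed if equations are to be counted at all. Otherwise
one could round the $Z_b$ to a fine lattice, assign rationally independent
numbers to the lattice points, and read the rounded sample off a single sum.

\subsection{Explained laws and traps}

We say that $P\in\mathcal P$ \emph{explains} a law $Q$ if
$\KL(Q\,\|\,P^{(m)})\le\kappa/2$. Under $P$, the block means then resemble a
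sample from $Q$ with probability larger than $\delta$.

\begin{definition}
A law $Q_0$ with finite support $S$ and rational masses is a
\emph{$(D,s)$-trap} if it is explained by a law of mean zero and there is $c_0>0$
with the following property. For every $\varphi:S\to\R^D$ there is a law
$Q_1\ge c_0Q_0$ on $S$ with $\E_{Q_1}\varphi=\E_{Q_0}\varphi$ that is explained
by a law whose mean has norm at least $s$.
\end{definition}

\begin{lemma}[Traps force a large radius]\label{lem:trap}
If a $(D,s)$-trap exists, every radius attainable with $D$ equations is at least
$s/2$.
\end{lemma}

\begin{proof}
Take a root $\theta_0$ of $Q_0$, a selection $\varphi$ with
$\E_{Q_0}\varphi=0$, and the corresponding $Q_1$. Then $\theta_0$ is also a root
of $Q_1$. Let $P_i$ explain $Q_i$ as in the definition.

\step{1}{Rounding} Let $Q_{i,k}$ be a law on $S$ whose masses are multiples of
$1/k$ and are within $1/k$ of those of $Q_i$. The masses of $Q_i$ are bounded
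below independently of the system. So are the masses of $P_i^{(m)}$ on $S$,
because $\sum_zQ_i(z)\log(1/P_i^{(m)}(z))\le\kappa/2+\log|S|$. Hence
$\KL(Q_{i,k}\|P_i^{(m)})\le\kappa/2+o(1)$ uniformly over systems. By the method
of types, for large $k$,
\[
 \Pr\nolimits_{P_i}(\hat Q=Q_{i,k})\ge(k+1)^{-|S|}e^{-k(\kappa/2+o(1))}>\delta .
\]

\step{2}{Case (a)} For large $k$, $\theta_0$ is an $\eta$-root on each of these
two events. Thus $t(\theta_0)$ is within $B$ of both means, and $s\le2B$.

\step{3}{Case (b)} The excess risk of $\theta$ under $Q_i$ equals
\[
 \sum_{z\in S}Q_i(z)\bigl[\ell(z,\theta)-\ell(z,\theta_0)
 -\langle\varphi(z),\theta-\theta_0\rangle\bigr].
\]
The brackets are nonnegative, so $Q_0$ and $Q_1$ have the same set $\Theta_0$ of
minimisers. We can take $Q_{0,k}=Q_0$ for infinitely many $k$, so $\|t\|\le B$
on $\Theta_0$. Minimisers for $Q_{1,k}$ stay bounded by coercivity, and their
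limit points lie in $\Theta_0$. Any such limit point satisfies
$\|t(\theta)-\mu(P_1)\|\le B$. Again $s\le2B$.
\end{proof}

The next lemma shows how a law of bounded covariance produces outlying blocks.

\begin{lemma}[Planting outlying blocks]\label{lem:plant}
Let $P$ have mass at least $1-p$ at $x_0$, where $p\le1/2$, and let
$\E_P(X-x_0)(X-x_0)^\top\preceq I/2$. Let $Q,H$ be laws with
\[
 P^{(m)}\ge e^{-\kappa/8}Q,\qquad m\,\E_H(Z-x_0)(Z-x_0)^\top\preceq AI,\qquad
 A\ge\max\{1,8/\kappa\}.
\]
If $\alpha\in[0,1]$ and $\alpha(2mp+\log4A)\le\kappa/4$, then
$(1-\alpha)Q+\alpha H$ is explained by a law whose mean is within $\sqrt\eps$ of
$\mu(P)$.
\end{lemma}

\begin{proof}
Put $\gamma=1/(2Am)$. Let $P'$ draw from $P$ with probability $1-\gamma$, and
otherwise return $x_0+m(Z-x_0)$ with $Z\sim H$. Its second moment about $x_0$ is
at most $(1/2+\gamma mA)I=I$. Also
$\|\mu(P')-\mu(P)\|\le\gamma(\sqrt{mA}+1)\le(mA)^{-1/2}\le\sqrt\eps$.

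Consider blocks with no draw of the second kind, and blocks with exactly one such
draw and all other entries equal to $x_0$. They give $P'^{(m)}\ge w_1Q+w_2H$ with
\[
 w_1=(1-\gamma)^me^{-\kappa/8}\ge e^{-\kappa/4},\qquad
 w_2=m\gamma\bigl((1-\gamma)(1-p)\bigr)^{m-1}\ge e^{-2mp}/(4A).
\]
By the log-sum inequality the divergence is at most
$\log(1/w_1)+\alpha\log(1/w_2)\le\kappa/2$.
\end{proof}

\begin{lemma}[Very long blocks]\label{lem:long}
If $\beta\ge8$ and $\kappa\ge20\log\beta$, the point mass at $0$ is a
$(D,(\beta-1)\sqrt\eps)$-trap for every $D$.
\end{lemma}

\begin{proof}
This law explains itself. Apply Lemma~\ref{lem:plant} with $P=Q$ a point mass at
a vector of norm $\beta\sqrt\eps$, $H$ the point mass at $0$, $p=0$, $\alpha=1$
and $A=\beta^2\kappa$. Since $\kappa\ge40$, we have
$\log4A\le\kappa/10+\log4\kappa\le\kappa/4$.
\end{proof}

This trap needs no rounding and works for every $n$. The lower bounds below
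therefore lose nothing by holding $m$ fixed as $n$ grows.

\section{An impossibility result for convex block $M$-estimators}

We first establish a benchmark for Huber's estimator. We then show that $d$
equations cannot improve on it for short blocks, and that longer blocks gain at
most a factor $\sqrt{\log d}$ for convex block $M$-estimators.

\subsection{Huber's estimator as a benchmark}

Huber's estimator \cite{Huber} with threshold $\tau$ uses $m=1$ and the convex
loss with gradient $\psi_\tau(x)=x\min\{1,\tau/\|x\|\}$. The proof below uses the
PAC-Bayesian method of Catoni and Giulini \cite{CG}.

\begin{theorem}[Deviation bound for Huber's estimator]\label{thm:huber}
Let $d\ge2$ and set
\[
 s=\max\Bigl\{\sqrt d,\frac{\eps n}{\log d}\Bigr\},\qquad
 \tau=d^{1/4}\sqrt{\frac ns},\qquad
 B_0=\max\Bigl\{\sqrt{\frac dn},\ d^{1/4}\sqrt{\frac{\eps}{\log d}}\Bigr\}.
\]
If $B_0\le c$, Huber's estimator has radius $CB_0$ with any tolerance
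$\eta\le s/n$.
\end{theorem}

\begin{proof}
Assume $\mu=0$ and put $\xi_i=\psi_\tau(X_i)$. Note that
$B_0=\sqrt d/\tau=s\tau/n$.

\step{1}{The score at the mean} For a unit vector $v$, Cauchy--Schwarz and
Markov's inequality give
$|\E\langle v,\xi_1\rangle|\le\E|\langle v,X_1\rangle|\one_{\|X_1\|>\tau}\le B_0$.
Put $\lambda=\log d/(8\tau)$ and $b=s\log d$. The PAC-Bayesian inequality states
that for a fixed prior $\nu_0$, with probability at least $1-\delta/2$, every
law $\nu$ satisfies
\[
 \int\sum_i\langle w,\xi_i\rangle\,d\nu(w)\le
 n\int\log\E e^{\langle w,\xi_1\rangle}d\nu(w)+\KL(\nu\|\nu_0)+\log(2/\delta).
\]
Take $\nu_0=N(0,\lambda^2I/b)$ and $\nu=N(\lambda v,\lambda^2I/b)$, whose
divergence is $b/2$. By Jensen's inequality, for all unit $v$,
\[
 \lambda\sum_i\langle v,\xi_i\rangle\le n\log\E e^Y+3b,\qquad
 Y=\lambda\langle v,\xi_1\rangle+W,\quad W=\frac{\lambda^2\|\xi_1\|^2}{2b}.
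\]
Here $W\le\log d/(128\sqrt d)$ and $\E W\le\lambda B_0/16$. Consequently
\[
 Y\le1+\tfrac18\log d,\qquad \E Y\le2\lambda B_0,\qquad
 \E Y^2\le2\lambda^2+2\E W^2\le\lambda B_0\frac{\log d}{\sqrt d}.
\]
Thus $\log\E e^Y\le\E Y+\frac e2d^{1/8}\E Y^2\le C\lambda B_0$. Since
$b/(n\lambda)=8B_0$, we obtain $\|n^{-1}\sum_i\xi_i\|\le CB_0$.

\step{2}{Curvature} We have $\Pr(\|X_1\|>\tau/2)\le4B_0^2\le1/8$. By Hoeffding's
inequality, at least $3n/4$ observations have norm at most $\tau/2$, except with
probability $e^{-n/32}$. This is at most $\delta/2$ when $B_0\le c$.

Let $F$ be the risk under any reweighting allowed by the tolerance. On both
events, $\|\nabla F(0)\|\le CB_0+\eta\tau\le C_1B_0$, and $F$ is
$\frac12$-strongly convex on the ball of radius $\tau/2$. Hence $F>F(0)$ on the
sphere of radius $5C_1B_0\le\tau/2$, and all minimisers lie inside it.
\end{proof}

In particular, Huber's estimator is sub-Gaussian whenever $n\ge Cd$ and
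$\log(1/\delta)\le\sqrt d\log d$.

\subsection{Optimality of the benchmark for short blocks}

Call the blocks \emph{short} if $m=1$ or $\kappa\le1/d$. We write $\U$ for the
uniform average over $y\in\{\pm1\}^d$, and $\|\cdot\|_p$ for the associated
norms of functions.

\begin{definition}
The cube has a \emph{$(D,K)$-split} if for every $\varphi:\{\pm1\}^d\to\R^D$
there are $\qi,\qo\ge0$ such that $q=\qi+\qo$ satisfies $q\ge1/4$, $\U q=1$ and
$\U q\varphi=\U\varphi$, and
\[
 \|\U\qi y\|\ge\tfrac17,\qquad \U\qi yy^\top\preceq3I,\qquad
 \U\qo\le1/K,\qquad \U\qo yy^\top\preceq KI .
\]
\end{definition}

Thus $\qi$ has a displaced mean, and a mass $1/K$ of outliers hides the
displacement from $\varphi$.

\begin{lemma}[From splits to traps]\label{lem:split}
A $(D,K)$-split with $K\ge56$ yields a $(D,c\sqrt{p_*})$-trap, where
\[
 p_*=\frac14\min\Bigl\{\frac{\eps K}{\log K},\ \sqrt{\frac{\eps}{m-1}},\
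 \frac1m\Bigr\}
\]
and the middle term is omitted if $m=1$.
\end{lemma}

\begin{proof}
Choose a rational $p\in[p_*/2,p_*]$ and put $\sigma^2=1/(4p)$. Let $Q[q]$ have
mass $mp\,2^{-d}q(y)$ at $\sigma y/m$ and mass $1-mp$ at $0$. Set $Q_0=Q[1]$.
Given $\varphi$, apply the split to $y\mapsto\varphi(\sigma y/m)$ and set
$Q_1=Q[q]$. Then $Q_1\ge Q_0/4$ and $\E_{Q_1}\varphi=\E_{Q_0}\varphi$.

Put $\tilde q=\qi+\qo/K$. Let $P$ have mass $p\,2^{-d}\tilde q(y)$ at $\sigma y$
and its remaining mass at $0$. Its second moment is at most $4p\sigma^2I=I$.
Cauchy--Schwarz gives $\|\U\qo y\|\le1$, so
$\|\mu(P)\|\ge p\sigma(1/7-1/K)\ge\sqrt p/16$. Moreover,
\[
 P^{(m)}(0)\ge1-mp,\qquad
 P^{(m)}(\sigma y/m)\ge mp(1-p)^{m-1}2^{-d}\tilde q(y).
\]
The log-sum inequality gives $q\log(q/\tilde q)\le\qo\log K$. Therefore
\[
 \KL(Q_1\|P^{(m)})\le mp\,\frac{\log K}{K}+2m(m-1)p^2\le\kappa/2 .
\]
The same computation with $\qi=1$, $\qo=0$ explains $Q_0$ by a law of mean zero.
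\end{proof}

\begin{theorem}[Optimality of Huber's estimator]\label{thm:short}
Let $d\ge C$, $\eps\le d^{-1/2}$, and let the blocks be short. Every radius
attainable with $d$ equations satisfies $B\ge c\,d^{1/4}\sqrt{\eps/\log d}$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:trap} and~\ref{lem:split} it suffices to find a
$(d,\sqrt d)$-split, since the first term in $p_*$ is then the smallest. Let $V$
be the span of the coordinates of $\varphi-\U\varphi$.

\step{1}{An influential point} Suppose $\dim V=d$. An orthonormal basis $(e_i)$
of $V$ has $\U\sum_ie_i^2=d$, so $\sum_ie_i(z)^2\ge d$ at some point $z$. Hence
some $f_*\in V$ has $\|f_*\|_2=1$ and $f_*(z)\ge\sqrt d$. Put
$V_0=\{f\in V:f(z)=0\}$. If $\dim V<d$, put $V_0=V$ and take any $z$. In both
cases $\dim V_0<d$.

\step{2}{A perturbation invisible to $V_0$} We use the theorem of Krein,
Krasnosel'skii and Milman \cite[Lemma IV.2.3]{Kato}: if $L$ and $V_0$ are
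subspaces of a normed space with $\dim V_0<\dim L<\infty$, then some nonzero
$l\in L$ is at distance $\|l\|$ from $V_0$. Apply it to the linear functions on
the cube, in the norm $\|\cdot\|_1$. We may take $l(y)=\langle v,y\rangle$ with
$\|v\|=1$. Since $\U l^2=1$ and $\U l^4\le3$, we have $\|l\|_1\ge1/\sqrt3$. By
Hahn--Banach there is $h$ with
\[
 |h|\le1,\qquad \U hl\ge1/\sqrt3,\qquad \U hf=0\quad(f\in V_0).
\]

\step{3}{Cancelling the remaining direction} On $V$ we have $\U hf=-af(z)$ for
some $a$. Testing on $f_*$ gives $|a|\le d^{-1/2}$, and we take $a=0$ if
$V_0=V$. Replacing $h$ by $-h$ if needed, assume $a\ge0$. Set
\[
 \qi=\frac{1+h/2}{\zeta},\qquad \qo=\frac{a\,2^d\one_{\{z\}}}{2\zeta},\qquad
 \zeta=1+\frac{\U h+a}2\in[\tfrac12,2].
\]
Then $\U q=1$ and $\U qf=0$ on $V$. Also $1/4\le\qi\le3$ and
$\|\U\qi y\|\ge1/(4\sqrt3)>1/7$. Finally $\U\qo\le d^{-1/2}$, which implies
$\U\qo yy^\top\preceq\sqrt d\,I$.
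\end{proof}

\subsection{Impossibility for arbitrary block sizes}

Median-of-means uses blocks with $\kappa$ of constant order, which are not short.
The law of a block mean is then an $m$-fold convolution that cannot be perturbed
freely. We replace the exact construction by a comparison of volumes.

\begin{theorem}[Impossibility for convex block $M$-estimators]\label{thm:convex}
Let $d\ge C$, $\eps\le d^{-1/2}$ and $m\ge1$. Let $\rho:\R^d\to\R$ be convex,
coercive and of at most polynomial growth. If the block $M$-estimator with loss
$\rho$ has radius $B$ with tolerance $0$ for all large $n$, then
\[
 B\ge c\,\frac{d^{1/4}}{\log d}\sqrt\eps .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:short}, and by Lemmas~\ref{lem:trap} and~\ref{lem:long} with
$\beta=d$, we may assume $1/d\le\kappa\le20\log d$. Translate $\rho$ by at most
$\sqrt\eps$ so that it is differentiable at $0$, and replace $B$ by
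$B+\sqrt\eps$. As $d$ is large, it suffices to bound this new $B$. We may also
assume $B^2\le\eps\sqrt d/32$, since otherwise there is nothing to prove.

\step{1}{A smooth family of laws} Put $\lambda=\min\{16mB^2,2\log d\}\ge1/d$,
$p=\lambda/m\le1/2$ and $\sigma^2=1/(4p)$. Let $\xi\sim\mathrm{Bernoulli}(p)$
and $G\sim N(0,I)$ be independent. For $\|u\|\le2B$, let $P_u$ be the law of
\[
 \text{(i)}\ \ \xi(\sigma G+u/p)\ \text{ if }\lambda=16mB^2,\qquad\qquad
 \text{(ii)}\ \ u+\xi\sigma G\ \text{ otherwise}.
\]
It has mean $u$ and an atom of mass $1-p$ at $x_0=0$ or $x_0=u$, respectively.
Its second moment about $x_0$ is at most $I/2$.

Let $N$ count the draws with $\xi=1$ in a block. Let $Q_u$ be the law of the
block mean, conditioned on $N\ge1$ in case (ii). In that case
$\Pr(N=0)\le d^{-2}$, so $P_u^{(m)}\ge e^{-\kappa/8}Q_u$ in both cases. Given
$N$, the block mean has the law of
\begin{equation}\label{eq:cond}
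 Z=c_Nu+s_NG,\qquad s_N^2=\frac{N}{4\lambda m},
\end{equation}
where $c_N=N/\lambda$ in case (i) and $c_N=1$ in case (ii).

\step{2}{The mean score covers a large set} Let $\mathcal H$ be the set of
finitely supported laws on differentiability points of $\rho$ with
$m\E_H\|Z\|^2\le d^3$. Define
\[
 \mathcal C=\{\E_H\nabla\rho:H\in\mathcal H\},\qquad
 \Psi(u)=\E_{Q_u}\nabla\rho,\qquad \alpha=\frac{\kappa}{40\log d}\le\frac12 .
\]
Fix $H\in\mathcal H$. By Lemma~\ref{lem:plant} with $A=3d^3$, the law
$Q'=(1-\alpha)Q_u+\alpha H$ is explained by a law $P'$ with mean within
$\sqrt\eps$ of $u$. The risk $t\mapsto\E_{Q'}\rho(Z-t)$ is strictly convex,
because $Q'$ has a Gaussian component and $\rho$ is affine on no line. It is
jointly continuous in $(u,t)$ and uniformly coercive, so its minimiser $T(u)$ is
continuous in $u$.

For i.i.d.\ block means from $Q'$, the empirical risks converge locally uniformly
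by the law of large numbers and convexity. So all empirical minimisers lie in any
given neighbourhood of $T(u)$ with probability tending to one. By the law of
large numbers for the log-likelihood ratio, this event has probability at least
$e^{-k(\kappa/2+o(1))}>\delta$ under $P'$. Hence
$\|T(u)-u\|\le B+\sqrt\eps\le2B$.

Let $\mathbb B$ be the ball of radius $2B$. Brouwer's theorem for
$u\mapsto u-T(u)$ gives $u\in\mathbb B$ with $T(u)=0$, that is,
$(1-\alpha)\Psi(u)+\alpha\E_H\nabla\rho=0$. Therefore
\begin{equation}\label{eq:cover}
 \Psi(\mathbb B)\supset-\tfrac{\alpha}{1-\alpha}\,\mathcal C .
\end{equation}
In particular the convex set $\mathcal C$ is bounded. It has nonempty interior,
since otherwise a directional derivative of $\rho$ would be constant almost
everywhere.

\step{3}{The Jacobian is small} Let $\|\cdot\|_*$ be the norm whose unit ball is
the closure of $\mathcal C-\mathcal C$. Laws in $\mathcal H$ supported on
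$\{0,z\}$ show that $F(z)=\nabla\rho(z)-\nabla\rho(0)$ satisfies
$\|F(z)\|_*\le1+m\|z\|^2/d^3$. For $N\ge1$, both $mc_N^2\|u\|^2$ and $ms_N^2$ are
at most $N^2d$. Hence
\[
 \bigl(\E[\|F(Z)\|_*^2\mid N]\bigr)^{1/2}\le C(1+N^2/d).
\]
Differentiating the Gaussian density in \eqref{eq:cond} shows that $\Psi$ is
smooth, with Jacobian
\[
 J=\E\bigl[\one_{N\ge1}(c_N/s_N)F(Z)G^\top\bigr],\qquad
 c_N/s_N\le2c_N\sqrt{\lambda m}\le8c_NmB .
\]
Pisier's $K$-convexity bound \cite[Chapter 2]{Pisier} states that, for any norm
on $\R^d$, any $\Phi:\R^d\to\R^d$ and independent standard Gaussians $G,G'$,
\[
 \E\bigl\|\E[\Phi(G)G^\top]G'\bigr\|_*\le C\log d\,(\E\|\Phi(G)\|_*^2)^{1/2}.
\]
Apply it conditionally on $N$. We have $\E[c_N(1+N^2/d)]\le C$, because the
binomial law satisfies $\E N^3\le C\lambda(1+\lambda)^2$ and $\lambda\le2\log d$.
Thus $\E\|JG'\|_*\le\Lambda:=CmB\log d$.

By Markov's inequality, the set $\{g:\|Jg\|_*\le2\Lambda\}$ has Gaussian measure
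at least $1/2$, and so has volume at least $1$. The Rogers--Shephard inequality
$\vol(\mathcal C-\mathcal C)\le4^d\vol(\mathcal C)$ \cite{RS} now gives
$|\det J|\le(8\Lambda)^d\vol(\mathcal C)$ throughout $\mathbb B$.

\step{4}{Comparing volumes} By \eqref{eq:cover} and the area formula,
$\alpha^d\le(8\Lambda)^d\vol(\mathbb B)$. Since
$\vol(\mathbb B)^{1/d}\le CB/\sqrt d$, we conclude that
\[
 \frac{m\eps}{40\log d}\le\frac{CmB^2\log d}{\sqrt d}. \qedhere
\]
\end{proof}

Theorem~\ref{thm:convex} covers geometric and coordinatewise MoM with any block
size, as well as the losses of Huber and Catoni with any threshold. None of them
satisfies \eqref{eq:sg} over $\mathcal P$. We next ask how far auxiliary
parameters can help.

\section{Auxiliary parameters and nonconvex losses}

Throughout this section $D\ge d$, and
\[
 \Gamma:=\frac{d}{\sqrt D\,\log d}.
\]
Thus $\Gamma\to\infty$ exactly when $D=o(d^2/\log^2d)$.

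\subsection{Exact moment matching in a hidden direction}

For $g\in\{\pm1\}^d$ and $|r|\le1$, let $\pi_{r,g}(y)=\prod_j(1+rg_jy_j)$. This
density has mean $rg$ and second moment at most $(1+r^2d)I$. For $K\ge1$ put
\[
 w_g=\pi_{r,g}+\tfrac1K\pi_{-Kr,g}-1-\tfrac1K .
\]
The second term represents outliers that cancel the mean of the first. The next
lemma cancels what remains, on any given space of test functions.

\begin{lemma}[Moment matching]\label{lem:match}
Let $d\ge2$, $D\le d^2$ and $(Kr)^2\le1/(4\log d)$. Let $V$ be a space of
functions on the cube with $\dim V\le D+1$. There are a set $E$, a vector $g$ and
a function $h$ such that
\[
 \U\one_E\le\frac2{d^2},\qquad \U\one_E\pi_{r,g}\le\frac6{d^2},\qquad
 \|h\|_\infty\le\frac{54Kr^2d}{\Gamma},
\]
and $\U[(\one_{E^c}w_g-h)f]=0$ for all $f\in V$.
\end{lemma}

\begin{proof}
We first remove the points at which functions in $V$ can be very large.

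\step{1}{An envelope} Take an Auerbach basis $(f_i)$ of $(V,\|\cdot\|_1)$. Then
$\|f_i\|_1=1$ and $|f|\le\|f\|_1\sum_i|f_i|$ for $f\in V$. Let
$E=\{\sum_i|f_i|>d^4\}$. Markov's inequality gives
$\U\one_E\le(D+1)/d^4\le2/d^2$.

\step{2}{Hypercontractivity} Let $f\in V$ with $\|f\|_1=1$. Put $f'=f\one_{E^c}$
and $r_0^2=1/(4\log d)$. The hypercontractive inequality \cite[Chapter 9]{OD}
bounds the Fourier--Walsh coefficients of $f'$ by
\[
 \Bigl(\sum_Sr_0^{2|S|}\widehat{f'}(S)^2\Bigr)^{1/2}\le\|f'\|_{1+r_0^2}\le e ,
\]
where the last step uses $\|f'\|_1\le1$ and $\|f'\|_\infty\le d^4$. Define the
linear map
\[
 (\mathcal Af)(g)=\U f\one_{E^c}w_g
 =\sum_{|S|\ge2}\Bigl(r^{|S|}+\frac{(-Kr)^{|S|}}{K}\Bigr)
 \widehat{f'}(S)\prod_{j\in S}g_j .
\]
The terms of degrees $0$ and $1$ vanish by the choice of $w_g$. The multiplier
of degree $j\ge2$ is at most $2|Kr|^j/K\le2K(r/r_0)^2r_0^j$ in absolute value.
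Parseval's identity gives
\[
 \|\mathcal Af\|_2\le8eKr^2\log d\;\|f\|_1\qquad(f\in V).
\]

\step{3}{Choice of $g$} Let $(e_i)$ be an orthonormal basis of $\mathcal AV$.
For uniform $g$, the mean of $\sum_ie_i(g)^2$ is at most $2D$, and the mean of
$\U\one_E\pi_{r,g}$ equals $\U\one_E$. By Markov's inequality some $g$ has
$\sum_ie_i(g)^2\le6D$ and $\U\one_E\pi_{r,g}\le6/d^2$. For this $g$ and all
$f\in V$,
\[
 |(\mathcal Af)(g)|\le\sqrt{6D}\,\|\mathcal Af\|_2
 \le\frac{54Kr^2d}{\Gamma}\|f\|_1 .
\]
By Hahn--Banach this functional has the form $f\mapsto\U hf$, with $h$ as claimed.
\end{proof}

\subsection{Impossibility with subquadratically many equations}

\begin{theorem}[Lower bound for general systems]\label{thm:general}
Let $d\ge C$, $\Gamma\ge C$ and $\eps\le d^{-1/2}$. For every block size, every
radius attainable with $D$ equations satisfies
\[
 B\ge c\,\Gamma^{1/17}\sqrt\eps .
\]
If the blocks are short, then $B\ge c\sqrt{\eps\,\Gamma/\log\Gamma}$. In
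particular, \eqref{eq:sg} requires $D\ge c'd^2/\log^2d$, where $c'>0$ depends
only on the constant in \eqref{eq:sg}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:trap} it suffices to construct traps. Note that $D\le d^2$ and
$\Gamma\le\sqrt d/\log d$.

\step{1}{A split} Take $K=\Gamma/540$ and $r=d^{-1/2}$. Given $\varphi$, apply
Lemma~\ref{lem:match} to the span of $1$ and the coordinates of $\varphi$. Then
$|h|\le1/10$. Set
\[
 \qo=\frac{\one_{E^c}\pi_{-Kr,g}}{4K},\qquad
 \qi=1+\frac{\one_{E^c}(\pi_{r,g}-1-1/K)-h}{4}.
\]
Their sum is $1+(\one_{E^c}w_g-h)/4$, so it has mass one and matches $\varphi$.
The bounds on $\qo$ follow from the moments of $\pi_{-Kr,g}$. We have
$1/4\le\qi\le2+\pi_{r,g}/4$, so $\U\qi yy^\top\preceq3I$. For
$l(y)=\langle g,y\rangle/\sqrt d$ we have $\U\pi_{r,g}l=1$, and Cauchy--Schwarz
gives
\[
 4\,\U\qi l\ge1-\frac{\sqrt{12}}d-\frac{2\sqrt2}d-\frac1{10}\ge\frac47 .
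\]
This is a $(D,K)$-split, and Lemma~\ref{lem:split} proves the claim for short
blocks.

Now put $\beta=\lfloor\Gamma^{1/17}\rfloor$, so that $\beta$ is large and
$d\ge\beta^{34}$. If $\kappa\le\beta^{-4}$, Lemma~\ref{lem:split} applies with
$p_*\ge\beta^2\eps/4$. If $\kappa\ge20\log\beta$, Lemma~\ref{lem:long} applies.
It remains to treat $\beta^{-4}\le\kappa\le20\log\beta$.

\step{2}{Simulating a block from one point of the cube} Choose a rational
$p\in[\beta^2\eps/2,\beta^2\eps]$, so $p\le1/2$, and reset the parameters to
\[
 \sigma^2=\frac1{4p},\qquad a=\frac1{\lceil\sqrt d\,\rceil},\qquad
 r=\beta^3a,\qquad K=\beta^5 .
\]
Let $P_g$ return $\sigma Y$, with $Y\sim\pi_{a,g}$, with probability $p$, and
return $0$ otherwise. Its second moment is at most $I/2$, and
$\|\mu(P_g)\|\ge\sqrt p/4$. Let $P_0$ be the same law with $Y$ uniform. The
number $N$ of nonzero draws in a block satisfies
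$\Pr(N>\beta^3)\le\kappa/\beta$. Let $R_g$ be the law of the block mean under
$P_g$, conditioned on $N\le\beta^3$.

For $N\le\beta^3$, let $\nu_\pm$ be the law of $N$ independent signs of mean
$\pm a$. Pointwise,
\[
 \frac{|\nu_+-\nu_-|}{\nu_++\nu_-}\le\tanh(N\operatorname{artanh}a)\le Na\le r .
\]
We can therefore define a Markov kernel $\mathsf T$ on the cube as follows.
Given $y$, draw $N$ from its conditioned binomial law. Independently for each
$j$, draw a column of $N$ signs from
\[
 \frac{\nu_++\nu_-}2+\frac{y_j}{r}\cdot\frac{\nu_+-\nu_-}2 .
\]
Output $\sigma/m$ times the vector of column sums. Write $q\mathsf T$ for the
output measure when $y$ has density $q$. The kernel does not depend on $g$, and
$\pi_{r,g}\mathsf T=R_g$ for every $g$.

Set $Q_0=1\mathsf T$. It has finite support and rational masses. The
$\chi^2$-divergence of $(\nu_++\nu_-)/2$ from uniform signs is
$\frac12[(1+a^2)^N+(1-a^2)^N]-1\le(Na^2)^2$. The chain rule and data processing
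give
\[
 \KL(Q_0\|P_0^{(m)})\le2\kappa/\beta+\beta^6/d\le\kappa/2 .
\]
So $Q_0$ is explained by a law of mean zero.

\step{3}{Matching the scores} Given $\varphi$ on the support of $Q_0$, apply
Lemma~\ref{lem:match} to the span of $1$ and the coordinates of
$y\mapsto\int\varphi\,d\mathsf T(y,\cdot)$. This is allowed because
$(Kr)^2\le\beta^{16}/d\le d^{-1/2}$. It gives $|h|\le54\beta^{-6}\le1/K$. Define
$q$ and $o$ by
\[
 (1+3/K)\,q=1+3/K+\one_{E^c}w_g-h=\one_{E^c}\pi_{r,g}+o .
\]
Then $\U q=1$, and
\[
 o=\frac{\one_{E^c}\pi_{-Kr,g}}K+\Bigl(1+\frac1K\Bigr)\one_E+\frac2K-h .
\]
It follows that $1/K\le o\le2+\pi_{-Kr,g}/K$ and
$\U o=3/K+\U\one_E\pi_{r,g}\in[3/K,4/K]$. Hence $Q_1=q\mathsf T$ is a law on the
support of $Q_0$, with $Q_1\ge Q_0/(2K)$ and $\E_{Q_1}\varphi=\E_{Q_0}\varphi$.

\step{4}{Explaining $Q_1$} Write $Q_1=(1-\alpha)Q+\alpha H$, where $Q$ and $H$
are the normalisations of $(\one_{E^c}\pi_{r,g})\mathsf T$ and $o\mathsf T$. Then
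$\alpha\le4/K$ and
\[
 P_g^{(m)}\ge(1-\kappa/\beta)(1-6/d^2)\,Q\ge e^{-\kappa/8}Q .
\]
Under $\pi_{s,g}\mathsf T$ and given $N$, the column sums are independent and
bounded by $\beta^3$, and their means are $sg_jNa/r$. Their second moment matrix
is thus at most $(\beta^6+s^2d)I$. Since $H\le(\pi_{-Kr,g}+K)\mathsf T$ and
$\sigma^2/m\le\beta^2$,
\[
 m\,\E_HZZ^\top\preceq\beta^2(\beta^6+\beta^{16}+\beta^{11})I\preceq\beta^{20}I .
\]
Take $A=\beta^{20}$. Using $mp\le\beta^2\kappa$ and $\kappa\ge\beta^{-4}$,
\[
 \alpha(2mp+\log4A)\le
 \Bigl(\frac8{\beta^3}+\frac{4\log(4\beta^{20})}{\beta}\Bigr)\kappa
 \le\frac\kappa4 .
\]
By Lemma~\ref{lem:plant}, $Q_1$ is explained by a law whose mean has norm at
least $\sqrt p/4-\sqrt\eps\ge c\beta\sqrt\eps$. So $Q_0$ is the required trap.
\end{proof}

For a smooth nonconvex loss with $o(d^2/\log^2d)$ parameters,
Theorem~\ref{thm:general} rules out a landscape in which all approximate
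stationary points are sub-Gaussian. It makes no claim about the global minimiser
alone. The theorem also covers deterministic procedures that compute averages in
several adaptive stages, since the equations of all stages form one system.

\section{A sub-Gaussian system with quadratically many equations}

We now show that the order $d^2$ suffices. The parameters are $t\in\R^d$ and a
positive definite matrix $M$. Write $\|x\|_M^2=x^\top Mx$ and
\[
 u(z)=\frac{z-t}{\sqrt{1+\|z-t\|_M^2}} .
\]
For a constant $A>0$, consider the $d(d+3)/2$ equations
\begin{equation}\label{eq:system}
 \E_Q\,u=0,\qquad \E_Q\,uu^\top+\frac1dM^{-1}=A^2I .
\end{equation}
They resemble the classical equations for location and scatter \cite{Maronna}.
Their effect is that of a spectral filter: $M$ damps the residuals until their
second moment is bounded in every direction.

We use a result of Depersin and Lecu\'e \cite[Proposition 1]{DL}. There are
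absolute constants $c_2,C_2$ such that, with $r=C_2\sqrt{(d+k)/n}$, the following
holds for each $P\in\mathcal P$ with probability at least $1-e^{-c_2k}$:
\begin{equation}\label{eq:DL}
 \text{for every }M\succeq0,\text{ at least }9k/10\text{ blocks satisfy }
 \|Z_b-\mu\|_M\le r\sqrt{\tr M}.
\end{equation}

\begin{theorem}[All roots are sub-Gaussian]\label{thm:upper}
Every finitely supported law has a root of \eqref{eq:system}. If $\eps\le c_2$,
$m=\lfloor c_2/\eps\rfloor$ and $A=15r$, the system has radius
$27r\le C(\sqrt{d/n}+\sqrt\eps)$ with tolerance $1/10$.
\end{theorem}

\begin{proof}
We prove existence first, and then bound the error in two norms.

\step{1}{Existence} For fixed $t$, the function
$M\mapsto\E_Q\log(1+\|Z-t\|_M^2)+\frac1d\log\det M-A^2\tr M$ is strictly concave.
It tends to $-\infty$ at the boundary of the positive definite cone and at
infinity, locally uniformly in $t$. Its maximiser $M(t)$ is therefore continuous
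in $t$ and solves the second equation. Put $w(z)=(1+\|z-t\|_{M(t)}^2)^{-1/2}$.
The continuous map $t\mapsto\E_Q[wZ]/\E_Qw$ sends the convex hull of the support
into itself. A Brouwer fixed point solves the first equation.

\step{2}{Error in the $M$-norm} Event \eqref{eq:DL} has probability at least
$1-\delta$. On this event let $(t,M)$ be a root of a law $Q\le1.1\hat Q$. Each
set of blocks provided by \eqref{eq:DL} has $Q$-mass at least $7/8$. Multiplying
the second equation by $M$ and taking traces gives
$A^2\tr M=1+\E_Q\|u\|_M^2\le2$. So $\|Z-\mu\|_M\le0.1$ on a set $S_1$ of mass at
least $7/8$.

Suppose $\Delta=\|\mu-t\|_M>1$, and put $v_0=(\mu-t)/\Delta$. On $S_1$,
\[
 v_0^\top Mu\ge\frac{\Delta-0.1}{\sqrt{1+(\Delta+0.1)^2}}>\frac12 ,
\]
while $v_0^\top Mu\ge-1$ everywhere. Then $\E_Qv_0^\top Mu\ge7/16-1/8>0$, which
contradicts the first equation. Hence $\Delta\le1$, and
$(1+\|Z-t\|_M^2)^{-1/2}\ge2/3$ on $S_1$.

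\step{3}{Euclidean error} Assume $\|\mu-t\|>r$ and put $v=(\mu-t)/\|\mu-t\|$.
Applying \eqref{eq:DL} to $vv^\top$ gives a set $S_2$ of mass at least $7/8$ on
which $|\langle v,Z-\mu\rangle|\le r$. On $S_1\cap S_2$ we have
$\langle v,u\rangle\ge\frac23(\|\mu-t\|-r)$. The second equation yields
\[
 A^2\ge\E_Q\langle v,u\rangle^2\ge\tfrac34\cdot\tfrac49(\|\mu-t\|-r)^2 .
\]
Thus $\|\mu-t\|\le r+\sqrt3A\le27r$. Finally, $k/n=1/m\le2\eps/c_2$.
\end{proof}

\section{Conclusion}

The $M$-estimators that solve heavy-tailed mean estimation on the line have no
sub-Gaussian counterpart in high dimensions. For unblocked data the best
deviation term available with $d$ equations has order
$d^{1/4}\sqrt{\eps/\log d}$ (Theorems~\ref{thm:huber} and~\ref{thm:short}).
Blocking lets a convex loss improve on it by at most a factor of order
$\sqrt{\log d}$ (Theorem~\ref{thm:convex}). The sub-Gaussian rate needs at least
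$c\,d^2/\log^2d$ equations, and $d(d+3)/2$ are enough
(Theorems~\ref{thm:general} and~\ref{thm:upper}).

Some questions remain. We have not closed the two logarithmic gaps or determined
the optimal radius for $d\ll D\ll d^2$, and the exponent $1/17$ has not been
optimised. Our lower bounds take $n$ large at fixed $\eps$. This refutes a
uniform guarantee of the form \eqref{eq:sg}, but it does not identify the
confidence level at which the failure begins. Theorem~\ref{thm:huber} suggests
that for $d$ equations this happens when $\log(1/\delta)$ is of order
$\sqrt d\log d$.

\end{document}
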